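# A Short Proof of the Structure Theorem for the Parametric Submodular Intersection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two families of submodular functions on an $n$-element set that depend continuously on a real parameter and form strong-map sequences in opposite directions. Fujishige and Nagano proved that two fixed basis-frames, each a convex combination of at most $n$ total orders, produce a maximum common subbase for every value of the parameter. We give a short elementary proof. After a perturbation, we maximize one integral over the probability distributions on total orders and apply Carathéodory's theorem. Submodularity is used only to show that greedy vectors are bases. The argument also shows that the second frame can be taken to be the reverse of the first, and that the continuity assumption can be omitted.

## 1 Introduction

Submodular intersection is a common generalization of polymatroid intersection [4] and submodular function minimization (see [6]). When the two functions vary with a parameter, one would like a single description of optimal solutions that is valid for all parameter values. This paper gives a short proof of a theorem of Fujishige and Nagano [7] that supplies such a description.

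For two polymatroids, the second scaled by $\tau\ge0$, Nakamura [10] found fixed bases $r$ and $s$ such that the componentwise minimum of $r$ and $\tau s$ is optimal for every $\tau$. Iwata, Murota, and Shigeno [8] gave an algorithm for two finite strong-map sequences running in opposite directions. Fujishige and Nagano extended Nakamura's theorem to continuous families with this monotonicity. In place of a fixed base they use a *basis-frame*, which is a fixed convex combination of total orders to be fed to the greedy algorithm.

The proof in [7], the only earlier one we know, rests on Edmonds' intersection theorem [4], the Iri–Nakamura decomposition of optimal solutions (see [10]), and Topkis' theorem on monotone minimizers [13]. It locates the critical parameter values, splits the functions into minors, constructs frames on each minor, and merges them by a separate procedure.

Our proof uses none of these steps or theorems. We pass to a single family $f_\tau$ and choose a distribution on orders whose bases $x_\tau$ maximize $\int\sum_v\min\{0,x_\tau(v)\}\,d\tau$. After a perturbation, each coordinate $x_\tau(v)$ crosses zero exactly once. Unless the distribution is optimal for every $\tau$, shifting weight to the order of these crossings increases the integral. Carathéodory's theorem then reduces the number of orders to $n$.

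The method has precedents in more special settings. Its model is Fujishige's result [5] that the level sets of a minimum-norm base are tight. Murota [9] characterized Nakamura's pair of bases by minimizing a divergence. The closest argument we know is that of Chan and Ma [3], for the linearly parameterized problem given by a monotone supermodular function and a strictly monotone submodular function. They optimize over distributions on permutations and obtain a descent direction by sorting densities. They also use reversed orders and a perturbation by a multiple of the cardinality. Integration over a parameter that enters through a modular term appears in Chambolle and Darbon [2] and Bach [1, Section 8.2]. Our contribution is a variational argument for general strong-map families, including the bound on the number of orders. The auxiliary function (4) and the use of Carathéodory's theorem are retained from [7].

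Section 2 contains the definitions and two elementary lemmas. Section 3 sets out the parametric problem, and Section 4 states and proves the structure theorem.

## 2 Preliminaries

We prove here all the facts about submodular functions that are needed later.

### 2.1 Basic Definitions

Let $V$ be a set of $n\ge1$ elements. Let $\mathcal F$ be the set of functions $f:2^V\to\mathbb R$ with $f(\emptyset)=0$ that are *submodular*:
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\subseteq V).$$
For $x,y\in\mathbb R^V$ write $x(X)=\sum_{v\in X}x(v)$ and $x^-(V)=\sum_{v\in V}\min\{0,x(v)\}$, and let $x\wedge y$ be the componentwise minimum. The *subbases* of $f$ are the points of
$$\mathbf P(f)=\{x\in\mathbb R^V: x(X)\le f(X)\text{ for all }X\subseteq V\}.$$
A *base* is a subbase with $x(V)=f(V)$. We write $f\to h$, and speak of a *strong map*, if $f(Y)-f(X)\ge h(Y)-h(X)$ whenever $X\subseteq Y\subseteq V$.

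Given a total order $\prec$ on $V$, put $A_v=\{u:u\prec v\}$ and define the *greedy vector* $f^\prec$ by
$$f^\prec(v)=f(A_v\cup\{v\})-f(A_v)\qquad(v\in V).\tag{1}$$
A set $X$ is an *initial segment* of $\prec$ if $A_v\subseteq X$ for all $v\in X$.

**Lemma 1 (Edmonds [4], Shapley [12])** *For $f\in\mathcal F$ and $X\subseteq V$ we have $f^\prec(X)\le f(X)$, with equality if $X$ is an initial segment of $\prec$.*

PROOF: For $v\in X$, submodularity gives $f^\prec(v)\le f((A_v\cap X)\cup\{v\})-f(A_v\cap X)$, with equality if $A_v\subseteq X$. Summed over $v\in X$, the right-hand sides telescope to $f(X)$. □

A *basis-frame* [7], or simply a *frame*, $T$ consists of total orders $\prec_i$ indexed by a finite set $I$, together with weights $\lambda_i\ge0$ of sum one. Its *size* is $|I|$, and it generates the vector
$$f^T=\sum_{i\in I}\lambda_i f^{\prec_i}.$$
The *reverse* $\overline T$ has the same weights, with each $\prec_i$ replaced by the opposite order $\succ_i$.

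We allow zero weights and repeated orders, since these can be deleted or merged without changing $f^T$. The frames of size at most $n$ can then all be indexed by $\{1,\dots,n\}$. They form a compact space $\mathcal T$, a finite disjoint union of simplices, and $f^T$ is continuous in $(f,T)\in\mathcal F\times\mathcal T$.

By Lemma 1, $x=f^T$ is a base, so
$$x^-(V)\le x(X)\le f(X)\qquad(X\subseteq V).\tag{2}$$
We say that $T$ *certifies* $f$ if
$$(f^T)^-(V)=\min_{X\subseteq V}f(X).\tag{3}$$
By (2), this holds as soon as $(f^T)^-(V)=f(X)$ for some $X$.

### 2.2 The submodular intersection problem

For $\rho,\sigma\in\mathcal F$, a *maximum common subbase* is a vector $z\in\mathbf P(\rho)\cap\mathbf P(\sigma)$ with $z(V)$ as large as possible. Associate with the pair the function $f\in\mathcal F$ given by
$$f(X)=\rho(X)+\sigma(V\setminus X)-\sigma(V).\tag{4}$$
The predecessors of $v$ in $\succ$ form the set $V\setminus(A_v\cup\{v\})$, so (1) gives
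$$f^\prec=\rho^\prec-\sigma^\succ.\tag{5}$$

**Lemma 2** *If $T$ certifies the function (4), then $\rho^T\wedge\sigma^{\overline T}$ is a maximum common subbase of $\rho$ and $\sigma$.*

PROOF: Put $r=\rho^T$ and $s=\sigma^{\overline T}$. These are bases, so $r\wedge s$ is a common subbase. By (5) we have $r-s=f^T$, and hence
$$(r\wedge s)(V)=s(V)+(f^T)^-(V)=\min_{X\subseteq V}\{\rho(X)+\sigma(V\setminus X)\}.$$
No common subbase $z$ does better, because $z(V)=z(X)+z(V\setminus X)\le\rho(X)+\sigma(V\setminus X)$ for every $X$. □

## 3 The Parametric Submodular Intersection Problem

Let $K\subseteq\mathbb R$ be a nonempty interval, which need not be closed or bounded. Let $\rho_\tau,\sigma_\tau\in\mathcal F$ $(\tau\in K)$ satisfy the following conditions.

- **(M)** If $\tau<\tau'$, then $\rho_\tau\to\rho_{\tau'}$ and $\sigma_{\tau'}\to\sigma_\tau$.
- **(C)** The values $\rho_\tau(X)$ and $\sigma_\tau(X)$ are continuous in $\tau$ for every $X\subseteq V$.

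The problem is to solve, for all $\tau\in K$,
$$\max\{z(V):z\in\mathbf P(\rho_\tau)\cap\mathbf P(\sigma_\tau)\}.\tag{6}$$
We recall two special cases from [7, Section 3].

**Linear parameters.** Take $K=[0,\infty)$, $\rho_\tau=\rho$ and $\sigma_\tau=\tau\sigma$, where $\rho,\sigma\in\mathcal F$ are nondecreasing. This is the setting of Nakamura [10].

**Finite sequences.** Suppose (M) holds for functions indexed by $\{1,\dots,q\}$. Linear interpolation between consecutive indices preserves submodularity and (M). It therefore extends the functions to families on $[1,q]$ that satisfy both (M) and (C).

## 4 Structure Theorem

### 4.1 Main Result

The following is Theorem 10 of [7], with the added information that one frame determines the other.

**Theorem 3** *Assume (M) and (C). There are basis-frames $T_1$ and $T_2$, each of size at most $n$, such that $\rho_\tau^{T_1}\wedge\sigma_\tau^{T_2}$ is an optimal solution of (6) for every $\tau\in K$. Moreover, one can take $T_2=\overline{T_1}$.*

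We prove it in §4.2. The following extension is not needed for that proof.

**Corollary 4** *The conclusion of Theorem 3 holds under (M) alone, with $K$ any nonempty totally ordered set.*

PROOF: For each $\tau$, the frames $T$ for which $\rho_\tau^T\wedge\sigma_\tau^{\overline T}$ solves (6) form a closed subset of $\mathcal T$. Any finitely many of these subsets have a common point, by Theorem 3 and the interpolation in Section 3. Since $\mathcal T$ is compact, they all have a common point. □

### 4.2 Representation of optimal solutions

Call a family $f_\tau\in\mathcal F$ $(\tau\in\mathbb R)$ *strict* if, for every order $\prec$ and every $v\in V$, the function $\tau\mapsto f_\tau^\prec(v)$ is continuous, is strictly decreasing, and takes both positive and negative values. We treat strict families first and obtain the general case as a limit.

**An extremal distribution on orders**

**Lemma 5** *For a strict family there are numbers $t_v$ $(v\in V)$ and a probability distribution $\lambda$ on the total orders of $V$ such that the vectors $x_\tau=\sum_\prec\lambda(\prec)f_\tau^\prec$ and the sets $N_\tau=\{v:t_v\le\tau\}$ satisfy*
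$$x_{t_v}(v)=0\quad(v\in V),\qquad x_\tau(N_\tau)=f_\tau(N_\tau)\quad(\tau\in\mathbb R).\tag{7}$$

PROOF: Fix $a<b$ with $f_a^\prec(v)>0>f_b^\prec(v)$ for all $\prec$ and $v$. On the simplex of all distributions, choose $\lambda$ to maximize the continuous function
$$\Phi(\lambda)=\int_a^b x_\tau^-(V)\,d\tau .$$
Each function $\tau\mapsto x_\tau(v)$ is continuous and strictly decreasing, and has a unique zero $t_v\in(a,b)$. Thus $N_\tau=\{v:x_\tau(v)\le0\}$.

Let $\prec_*$ list $V$ in nondecreasing order of $t_v$. Every $N_\tau$ is an initial segment of $\prec_*$, so $f_\tau^{\prec_*}(N_\tau)=f_\tau(N_\tau)$ by Lemma 1.

For $0<\varepsilon<1$, let $\lambda_\varepsilon$ be the mixture of $\lambda$, with weight $1-\varepsilon$, and $\prec_*$, with weight $\varepsilon$. It generates the vectors $x_\tau+\varepsilon d_\tau$, where $d_\tau=f_\tau^{\prec_*}-x_\tau$. The quotient
$$\frac{\min\{0,x_\tau(v)+\varepsilon d_\tau(v)\}-\min\{0,x_\tau(v)\}}{\varepsilon}$$
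is at most $|d_\tau(v)|$ in absolute value. For $\tau\ne t_v$, its limit as $\varepsilon\downarrow0$ is $d_\tau(v)$ if $v\in N_\tau$, and $0$ otherwise. By maximality and bounded convergence,
$$0\ \ge\ \lim_{\varepsilon\downarrow0}\frac{\Phi(\lambda_\varepsilon)-\Phi(\lambda)}{\varepsilon}
=\int_a^b d_\tau(N_\tau)\,d\tau
=\int_a^b\bigl(f_\tau(N_\tau)-x_\tau(N_\tau)\bigr)\,d\tau .$$
The last integrand is nonnegative by (2). It is right-continuous because $N_\tau$ is a right-continuous step function of $\tau$. Hence it vanishes on $[a,b)$. For all other $\tau$ the set $N_\tau$ is $\emptyset$ or $V$, and the required equality holds because $x_\tau$ is a base. □

**Reduction to $n$ orders**

We use Carathéodory's theorem [11, Theorem 17.1]: a point in the convex hull of a subset of an $m$-dimensional affine space is a convex combination of at most $m+1$ points of that subset.

**Lemma 6** *For a strict family, some frame $T\in\mathcal T$ certifies $f_\tau$ for every $\tau\in\mathbb R$.*

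PROOF: Take $\lambda$, $t_v$ and $N_\tau$ from Lemma 5, and let $S$ be the support of $\lambda$. Every order satisfies $f_\tau^\prec(N_\tau)\le f_\tau(N_\tau)$, and by (7) equality holds on average. Therefore
$$f_\tau^\prec(N_\tau)=f_\tau(N_\tau)\qquad(\prec\,\in S,\ \tau\in\mathbb R).\tag{8}$$

For $\prec\,\in S$ define $g^\prec\in\mathbb R^V$ by $g^\prec(v)=f_{t_v}^\prec(v)$. By (7), the origin is in the convex hull of these vectors. Put $t=\min_v t_v$. The set $N_t=\{v:t_v=t\}$ is nonempty, and (8) shows that every $g^\prec$ lies in the hyperplane $\{g:g(N_t)=f_t(N_t)\}$. So the origin is a convex combination of at most $n$ of the $g^\prec$.

The orders and weights of this combination form a frame $T\in\mathcal T$ with $f_{t_v}^T(v)=0$ for all $v$. As $f_\tau^T(v)$ decreases in $\tau$, it is nonpositive for $v\in N_\tau$ and positive for $v\notin N_\tau$. Together with (8), this gives
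$$(f_\tau^T)^-(V)=f_\tau^T(N_\tau)=f_\tau(N_\tau).$$
Thus $T$ certifies $f_\tau$. □

**Passage to the limit**

PROOF OF THEOREM 3: For $\tau\in K$, let $f_\tau$ be the function (4) of the pair $\rho_\tau,\sigma_\tau$. By (5), (M) and (C), each $f_\tau^\prec(v)$ is continuous and nonincreasing in $\tau$.

Write $K$ as the union of nonempty compact intervals $K_1\subseteq K_2\subseteq\cdots$. For $\tau\in\mathbb R$ let $p_k(\tau)$ be the point of $K_k$ nearest to $\tau$, and define $f_{k,\tau}\in\mathcal F$ by
$$f_{k,\tau}(X)=f_{p_k(\tau)}(X)-\frac{\tau}{k}|X| .$$
Then $f_{k,\tau}^\prec(v)=f_{p_k(\tau)}^\prec(v)-\tau/k$, and the first term is bounded, continuous and nonincreasing in $\tau$. For each $k$ the family is therefore strict. Lemma 6 gives a frame $T^{(k)}\in\mathcal T$ that certifies $f_{k,\tau}$ for all $\tau$. Pass to a subsequence along which $T^{(k)}$ converges to some $T\in\mathcal T$.

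Fix $\tau\in K$. Since $p_k(\tau)=\tau$ for large $k$, the functions $f_{k,\tau}$ converge to $f_\tau$. Both sides of (3) are continuous in $(f,T)$, so $T$ certifies $f_\tau$. By Lemma 2, the frames $T_1=T$ and $T_2=\overline T$ have the required property. □

## 5 Concluding Remarks

The proof rests on one observation: the sets on which a strict family of mixed greedy vectors is nonpositive form a chain, so a single order is tight on all of them. For $f_\tau(X)=f(X)-\tau w(X)$ with $w$ positive, $\Phi$ equals $-\frac12\sum_v x(v)^2/w(v)$ plus a constant, where $x=\sum_\prec\lambda(\prec)f^\prec$. Lemma 5 then reduces to the tightness property of the lexicographically optimal base in [5].

The min–max equality of Edmonds' intersection theorem for real vectors was not assumed. It follows by applying the argument to constant families and reading off the value in Lemma 2. On the other hand, our proof obtains the frames by compactness. It does not replace the explicit construction from critical values given in [7].
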